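# How Small Can Flows and Matchings Be in Green Scheduling?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bampis, Letsios and Lucarelli formulated the *multiprocessor speed-scaling problem with migrations* as one convex cost flow with $O(n^2)$ arcs for $n$ jobs. We ask how far this network can be compressed when the power function is $s^\alpha$. We allow any network that is fixed before the works of the jobs are known and in which the energy of each job is the cost of one arc. On one processor, $O(n\log n)$ arcs suffice. On $m$ processors with $2\le m\le n/2$, we prove that $\Omega(n^2)$ arcs are necessary in the worst case, so the original network is asymptotically optimal. The bound also extends to approximation. For every fixed $m\ge2$, obtaining the optimal energy within a factor $1+\varepsilon$ requires $\Omega(n\min\{n,1/\varepsilon\})$ arcs. This is tight when the time windows of the jobs share a point, and tight up to a factor $O(\log n)$ for arbitrary windows. Finally, we consider the *non-preemptive minimization of total completion time plus energy*. For rational $\alpha$, the smallest matching formulation in which each edge weight depends on one job has $\Theta(n\lceil n/m\rceil)$ edges. All the lower bounds are unconditional.

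*Keywords:* speed-scaling, lower bounds, convex cost flows, weighted matchings

## 1. Introduction

A processor saves energy by running slowly, and speed-scaling theory studies how slowly it can afford to run. In the model of Yao et al. [16], every job has an amount of work and a time window, and power is a convex function of speed. The extension to $m$ processors with migrations was solved combinatorially by Albers et al. [1] and Angel et al. [2]. Shioura et al. [12] later obtained a running time of $O(n^3)$.

Bampis, Letsios and Lucarelli [3] showed that a single convex cost flow is enough. Their network is the feasibility network of Horn [10], with the energy of each job charged on one arc. It joins every job to every interval of its window, so it may have $\Theta(n^2)$ arcs, although the input consists of $O(n)$ numbers. A broad class of convex cost flows can now be computed to high accuracy in time almost linear in the number of arcs [7]. The size of the network is therefore the natural thing to improve. On one processor this is easy, because jobs with overlapping windows can share their paths to the intervals.

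In this paper, we prove that such savings become impossible as soon as there is a second processor. We take the power function to be $s^\alpha$. The network may depend arbitrarily on the windows, and the work of a job enters only through the energy cost of one arc. These arcs may lie anywhere, and the other arcs may have any capacities and nonnegative convex costs. For $2\le m\le n/2$, we construct windows for which every network that gives the optimal energy within a factor $1+\varepsilon$ has
$$\Omega\Big(n\cdot\min\Big\{n,\frac1{m\varepsilon}\Big\}\Big)$$
arcs. For $\varepsilon=0$ this matches the size of the network in [3].

We then show that the dependence on $\varepsilon$ is the right one for fixed $m$. We give networks with $O(n/\varepsilon)$ arcs when the windows share a point, as they do in our lower bound. For arbitrary windows we give networks with $O(mn\log n/\varepsilon)$ arcs.

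The authors of [3] also formulated the non-preemptive minimization of total completion time plus energy as a matching problem with $n^2m$ edges. We prove that $\Theta(n\lceil n/m\rceil)$ edges are necessary and sufficient when $\alpha$ is rational and each edge weight depends on the work of one job.

These are bounds on the size of formulations. They do not bound the running time of algorithms that adapt their networks to the works.

Section 2 defines flow formulations. Section 3 proves the main lower bound, and Section 4 gives the upper bounds. Section 5 treats matchings, and Section 6 lists the questions that remain.

## 2. Preliminaries

The exponent $\alpha>1$ is fixed, and hidden constants may depend on it. We assume $0\le\varepsilon\le1$ and put
$$\rho=(1+\varepsilon)^{1/(\alpha-1)},$$
so that $\rho-1=\Theta(\varepsilon)$. We write $x(S)=\sum_{j\in S}x_j$, $S+i=S\cup\{i\}$ and $z_+=\max\{z,0\}$.

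A *frame* consists of the number $m$ of processors and a set $J$ of $n\ge2$ jobs with windows $W_j=[r_j,d_j]$ of positive length. A job is *alive* during its window. The endpoints of the windows cut time into fewer than $2n$ *elementary intervals*. For $S\subseteq J$, let
$$f(S)=\int\min\big\{m,\ |\{j\in S:z\in W_j\}|\big\}\,dz .$$
By Horn's theorem [10] and the max-flow min-cut theorem, the vectors of execution times of feasible schedules form the polytope
$$\Pi=\{x\in\mathbb R^J_{\ge0}:\ x(S)\le f(S)\text{ for all }S\subseteq J\}.$$
For works $w>0$ and a set $X$ of nonnegative vectors, put
$$E_X(w)=\inf\Big\{\sum_j w_j^\alpha x_j^{1-\alpha}:\ x\in X,\ x>0\Big\}.$$
The optimal energy is $E_\Pi(w)$ [3].

A *flow formulation* of a frame is a directed network with capacities in $[0,\infty]$, node supplies $b(v)$ that sum to zero, and $n$ distinct *job arcs*. A flow is feasible if it is nonnegative, respects the capacities, and has net outflow $b(v)$ at each node $v$. Sending $y$ units through the arc of job $j$ costs $w_j^\alpha y^{1-\alpha}$. Every other arc has a finite nonnegative convex cost function. Only the costs of the job arcs depend on $w$.

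The formulation is *$\varepsilon$-accurate* if, for all $w>0$, its optimal cost lies between $E_\Pi(w)/(1+\varepsilon)$ and $(1+\varepsilon)E_\Pi(w)$. It is *exact* if it is $0$-accurate. The network of [3] is an exact formulation with $O(n^2)$ arcs.

Let $Q\subseteq\mathbb R^J_{\ge0}$ be the projection of the feasible flows onto the job arcs. It is a polyhedron, and the next lemma expresses accuracy in terms of it.

**Lemma 1.** *An $\varepsilon$-accurate formulation satisfies the following conditions: (i) $Q\subseteq\rho\Pi$, and (ii) for every $x\in\Pi$ there is $y\in Q$ with $y\ge x/\rho$. Conversely, if (i) and (ii) hold and only the job arcs have nonzero costs, then the formulation is $\varepsilon$-accurate.*

*Proof.* The converse follows from $\rho^{\alpha-1}=1+\varepsilon$.

Consider an $\varepsilon$-accurate formulation. Its optimal cost for the works $\lambda w$, divided by $\lambda^\alpha$, tends to $E_Q(w)$ as $\lambda\to\infty$. Indeed, the costs of the other arcs are nonnegative, and their contribution tends to zero for each fixed flow. Hence
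$$E_\Pi(w)/(1+\varepsilon)\le E_Q(w)\le(1+\varepsilon)E_\Pi(w).\tag{1}$$

For $X\in\{\Pi,Q\}$, let $\Gamma(X)$ be the set of vectors $u$ such that some positive $x\in X$ has $u_j\ge x_j^{1-\alpha}$ for all $j$. This set is convex and upward closed, and it is closed if $X$ is compact. The infimum of $\sum_jw_j^\alpha u_j$ over it is $E_X(w)$. A closed, convex, upward closed subset of the nonnegative orthant is an intersection of half-spaces with strictly positive normals, since a separating normal is nonnegative and can be slightly increased.

The first inequality of (1) therefore gives $(1+\varepsilon)\Gamma(Q)\subseteq\Gamma(\Pi)$. Thus $y/\rho\in\Pi$ for every positive $y\in Q$. The set $Q$ is convex and contains a positive vector, so its positive vectors are dense in it, and (i) follows.

In particular, $Q$ is compact. The second inequality of (1) now gives $(1+\varepsilon)\Gamma(\Pi)\subseteq\Gamma(Q)$. This is (ii) for positive $x$, and compactness extends it to all of $\Pi$. $\square$

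## 3. A Lower Bound for Flows on Multiprocessors with Migrations

*The problem.* Given $n$, $m$ and $\varepsilon$, we seek a frame all of whose $\varepsilon$-accurate formulations have many arcs.

*Previous results.* We know of no earlier lower bound on the size of flow networks for this scheduling problem. The closest work is that of Benson, Kleinberg and Veldt [5, 15], who represent concave functions of cardinality by sparse graphs with auxiliary nodes. Their lower bounds hold for combinations of one specified type of gadget. Our function $f$ is a sum of many such functions, and we must rule out every way of sharing arcs among the summands.

Krauthgamer and Rika [11] bound the size of networks that preserve terminal cuts by counting degrees of freedom, but a frame has only $2n$ real parameters. He et al. [9] give quadratic lower bounds for cut sparsifiers with unit capacities. Fiorini and Pashkovich [8] prove lower bounds for uncapacitated flow formulations of polytopes.

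### 3.1. Our Approach

The proof has two parts. The first is a counting lemma for cut functions. Suppose that some terminals hardly compete with one another, while the marginal value of each decreases steadily along a chain of sets. We show that each of them then needs many arcs of its own. The second part extracts such a cut function from an arbitrary formulation of a suitable frame. This takes some work, because the job arcs need not have a common tail.

*Counting arcs.* Let $(V,A)$ be a directed graph with finite nonnegative capacities $c$ and real node weights $b$. For $U\subseteq V$, put
$$\kappa(U)=\sum_{(u,v)\in A:\ u\in U,\ v\notin U}c_{u,v}\ -\ b(U).$$
This function is submodular. Given a set $T\subseteq V$ of terminals, the *cut function* of the graph is
$$g(S)=\min\{\kappa(U):U\cap T=S\},\qquad S\subseteq T.$$

**Lemma 2.** *Let $C_0\subseteq\dots\subseteq C_k\subseteq T$, $R\subseteq T\setminus C_k$ and $\theta>0$. Put $D_i(\tau)=g(C_\tau+i)-g(C_\tau)$. Suppose that*

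*(a) $g(C_\tau+i)+g(C_\tau+j)-g(C_\tau+i+j)-g(C_\tau)\le\theta$ for $0\le\tau\le k$ and distinct $i,j\in R$;*

*(b) $D_i(\tau-1)-D_i(\tau)\ge\theta$ for $1\le\tau\le k$ and $i\in R$.*

*Then $|A|\ge k|R|/4$.*

*Proof.* For $Z\subseteq V$, call $U$ *admissible for $Z$* if $Z\subseteq U$ and $U\cap T=Z\cap T$. Extend $g$ by letting $g(Z)$ be the minimum of $\kappa$ over these sets. If $U$ and $U'$ are admissible for $Z$ and $Z'$, then their intersection and union are admissible for $Z\cap Z'$ and $Z\cup Z'$. By the standard uncrossing argument (see [13]), $g$ is submodular, each $Z$ has a largest minimizer $X(Z)$, and $X(Z)$ grows with $Z$.

For $L\subseteq V\setminus T$, define
$$\mu_\tau(L)=g(C_\tau\cup L)-g(C_\tau).$$
This quantity is nonnegative. By submodularity, it is subadditive in $L$ and nonincreasing in $\tau$.

We say that $i\in R$ *owns* a nonterminal $v$ if, for some $\tau$, we have $v\in X(C_\tau+i)$ and $\mu_\tau(\{v\})>\theta$. A node has at most one owner. Indeed, suppose that $i$ and $j\ne i$ own $v$, and let $\tau$ be the larger of the two indices that witness this. Then $X(C_\tau+i)\cap X(C_\tau+j)$ is admissible for $C_\tau+v$, and the union of these two sets is admissible for $C_\tau+i+j$. Hence
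$$g(C_\tau+v)\le g(C_\tau+i)+g(C_\tau+j)-g(C_\tau+i+j)\le g(C_\tau)+\theta,$$
which contradicts $\mu_\tau(\{v\})>\theta$.

Let $O_i$ consist of $i$ and the nodes it owns. Let $N_i$ be the set of nodes outside $O_i$ that are joined to $O_i$ by an arc in either direction. The sets $O_i$ are disjoint, so $\sum_i|N_i|\le2|A|$. It suffices to prove that $k\le2|N_i|$ for each $i$.

Fix $i$, and write $X_\tau=X(C_\tau+i)$ and $L_\tau=(X_\tau\cap N_i)\setminus T$. Since $i$ owns no node of $N_i$,
$$\mu_\tau(\{v\})\le\theta\qquad\text{for all }v\in L_\tau.\tag{2}$$
Call a step $\tau\in\{1,\dots,k\}$ *quiet* if $X_{\tau-1}\cap N_i=X_\tau\cap N_i$. As the sets $X_\tau$ are nested, at most $|N_i|$ steps are not quiet. Put
$$\Delta_\tau=\mu_{\tau-1}(L_{\tau-1})-\mu_\tau(L_{\tau-1})\ge0 .$$

We claim that $\Delta_\tau\ge\theta$ at a quiet step. Let $M=X_\tau\cap N_i$ and $L=M\setminus T$, and take $\tau'\in\{\tau-1,\tau\}$. The intersection of $X(C_{\tau'}\cup L)$ with $X_{\tau'}$ is admissible for $C_{\tau'}\cup L$, and their union is admissible for $C_{\tau'}+i$. By submodularity, the intersection is a minimizer for $C_{\tau'}\cup L$. It meets $N_i$ exactly in $M$, because it is contained in $X_{\tau'}$ and $M\subseteq C_{\tau'}\cup L$. Thus both $g(C_{\tau'}+i)$ and $g(C_{\tau'}\cup L)$ are attained by sets $U$ with $U\cap N_i=M$.

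No arc joins $O_i$ to $V\setminus(O_i\cup N_i)$. On sets with $U\cap N_i=M$ we can therefore write
$$\kappa(U)=\kappa_{\rm in}(U\cap O_i)+\kappa_{\rm out}\big(U\setminus(O_i\cup N_i)\big).$$
The two minimizations impose the same constraints on the outer part. On the inner part, the only constraint is that $i$ is present in the first and absent in the second. Consequently,
$$D_i(\tau')-\mu_{\tau'}(L)=\min_{i\in Z\subseteq O_i}\kappa_{\rm in}(Z)-\min_{Z\subseteq O_i\setminus\{i\}}\kappa_{\rm in}(Z).$$
The right side is the same for both values of $\tau'$. Hence $\Delta_\tau=D_i(\tau-1)-D_i(\tau)\ge\theta$, as claimed.

Finally, subadditivity and (2) give $\mu_0(L_0)\le\theta|L_0|$ and, at every step,
$$\mu_\tau(L_\tau)\le\mu_{\tau-1}(L_{\tau-1})-\Delta_\tau+\theta\,|L_\tau\setminus L_{\tau-1}|.$$
Summing and using $\mu_k(L_k)\ge0$, we obtain $\sum_\tau\Delta_\tau\le\theta|N_i|$. So at most $|N_i|$ steps are quiet, and $k\le2|N_i|$. $\square$

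*The hard frame.* Let $2\le m\le n/2$ and $\nu=\lfloor n/5\rfloor$, and let $k$ be an integer with $6\le k\le\nu/4$. We use the following jobs.

| type | number | window |
|---|---|---|
| filler | $m-2$ | $[-k,k]$ |
| central, of level $\tau=1,\dots,k$ | $2$ per level | $[-\tau,\tau]$ |
| right | $\nu$ | $[0,k]$ |
| left | all the remaining jobs | $[-k,0]$ |

There are at least $n/2-2k-\nu\ge\nu$ left jobs, and $f(J)=2km$. For $1\le\tau<k$, let $C_\tau$ consist of the fillers and the central jobs of level at most $\tau$. These jobs can occupy all processors in $[-\tau,\tau]$, and they leave two processors free elsewhere. Hence, if $F$ consists of at most two left jobs and at most two right jobs, then
$$f(C_\tau\cup F)=f(C_\tau)+|F|(k-\tau).\tag{3}$$

We call a set *critical* if it has the form $C_\tau+i+j$, where $1\le\tau<k$, $i$ is a left job and $j$ is a right job. For $S\subseteq J$, let
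$$B_S=\{x\in\Pi:\ x(J)=f(J),\ x(S)=f(S)\}.$$
We obtain a point of $B_S$ by running $m$ alive jobs in each unit slot of $[-k,k]$, taking as many as possible from $S$. In particular, $B_S$ is nonempty.

**Lemma 3.** *Let $S$ be critical or equal to $J$. If $\chi\in\mathbb Z^J$ satisfies $|\chi\cdot(x-x')|<1$ for all $x,x'\in B_S$, then $\chi$ is constant on $S$ and constant on $J\setminus S$.*

*Proof.* If two of the schedules just described differ only by exchanging $i$ and $j$ in one slot, then $\chi_i=\chi_j$.

In each of the slots $[-1,0]$ and $[0,1]$, more than $m$ jobs of $S$ are alive, so any two of them can be exchanged. Every job of $S$ is alive in one of these slots, and a central job of level $1$ is alive in both. Thus $\chi$ is constant on $S$.

Now let $S=C_\tau+i+j$. In each of the slots $[-\tau-1,-\tau]$ and $[\tau,\tau+1]$, exactly $m-1$ jobs of $S$ are alive, so the last processor may run any alive job outside $S$. Every job outside $S$ is alive in one of these slots, and a central job of level $k$ is alive in both. Thus $\chi$ is constant on $J\setminus S$. $\square$

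### 3.2. From a Formulation to a Cut Function

We next show that a formulation enforces each critical constraint, up to a small error, either after the job arcs or before them. Put
$$\eta=6km(\rho-1).$$

**Lemma 4.** *Suppose that $\eta<1/8$ and that the hard frame has an $\varepsilon$-accurate formulation with $a$ arcs. Then there are two graphs, each with at most $2a$ arcs and with $J$ among its terminals, whose cut functions $g_1,g_2$ satisfy*

*(i) $g_1(S),g_2(S)\ge f(S)-\eta$ for every $S\subseteq J$;*

*(ii) $\min\{g_1(S),g_2(S)\}\le f(S)+7\eta$ for every critical $S$.*

*Proof.* By Lemma 1, every $y\in Q$ satisfies $y(S)\le f(S)+\eta$ for all $S$. Also, for $x\in B_J$ there is $y\in Q$ with $y\ge x/\rho$. For this $y$,
$$\|y-x\|_1\le\|y-x/\rho\|_1+\|x-x/\rho\|_1\le\Big(\rho-\frac1\rho+1-\frac1\rho\Big)f(J)\le\eta.\tag{4}$$

Since $Q$ is a polytope, we may replace infinite capacities by a large finite number without changing $Q$. For each job $j$, replace its arc $(u,v)$ by two arcs $(u,j^-)$ and $(j^+,v)$ of the same capacity, where $j^-$ and $j^+$ are new nodes with $b=0$. The resulting graph $H$ has $a+n\le2a$ arcs. A vector $y$ belongs to $Q$ exactly when $H$ carries a flow with net outflow $y_j$ at $j^+$, $-y_j$ at $j^-$, and $b(v)$ at each old node $v$.

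For a set $U$ of nodes of $H$, define
$$\chi^U_j=\mathbf 1[j^+\in U]-\mathbf 1[j^-\in U],\qquad\sigma_U(y)=\kappa(U)-\chi^U\cdot y .$$
The net outflow of $U$ is $b(U)+\chi^U\cdot y$, so $\sigma_U\ge0$ on $Q$. By (4),
$$\sigma_U\ge-\eta\quad\text{on }B_J.\tag{5}$$

Let $g_1(S)$ be the minimum of $\kappa(U)$ over the sets with $\chi^U=\mathbf 1_S$ that contain no node $j^-$. Let $g_2(S)$ be the minimum over the sets with $\chi^U=\mathbf 1_S$ that contain every node $j^+$. Take all the new nodes as terminals. Then $g_1$ is the cut function of $H$, with $j$ identified with $j^+$. By complementing $U$, we see that $g_2$ is the cut function of the reversed graph with weights $-b$, with $j$ identified with $j^-$. Applying (5) at a point of $B_S$ proves (i).

For (ii), consider the linear program $\max\{y(S):y\in Q\}$. Its dual minimizes
$$\sum_{(u,v)}c_{u,v}(\pi_u-\pi_v)_+-\sum_vb(v)\pi_v$$
over potentials $\pi$ on $H$ with $\pi_{j^+}-\pi_{j^-}=\mathbf 1[j\in S]$ for all $j$. By total unimodularity, there is an integral optimal $\pi$. Since the supplies sum to zero, we may take $\pi\ge0$. Its level sets $U_\ell=\{v:\pi_v\ge\ell\}$, $\ell\ge1$, satisfy
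$$\sum_\ell\chi^{U_\ell}=\mathbf 1_S,\qquad\sum_\ell\kappa(U_\ell)\le f(S)+\eta.\tag{6}$$
Take $x\in B_S$, and let $y$ be as in (4). The numbers $\sigma_{U_\ell}(y)$ are nonnegative, and by (6) their sum is at most $2\eta$. Hence
$$-\eta\le\sigma_{U_\ell}\le3\eta\quad\text{on }B_S.\tag{7}$$
If $S$ is critical or equal to $J$, Lemma 3 shows that each $\chi^{U_\ell}$ is constant on $S$ and on $J\setminus S$.

Apply this first to $S=J$. By (6), some level set $Y$ has $\chi^Y=\mathbf 1_J$. Thus $Y$ contains every $j^+$ and no $j^-$, and $\sigma_Y\le3\eta$ on $B_J$.

Now let $S$ be critical. By (6), one of its level sets $U$ has $\chi^U$ larger on $S$ than on $J\setminus S$. Submodularity gives
$$\sigma_{U\cap Y}+\sigma_{U\cup Y}\le\sigma_U+\sigma_Y\le6\eta\quad\text{on }B_S.$$
By (5), both terms on the left lie in $[-\eta,7\eta]$. As $8\eta<1$, Lemma 3 shows that $\chi^{U\cap Y}$ and $\chi^{U\cup Y}$ are constant on $S$ and on $J\setminus S$. They are $0/1$ vectors whose sum is $\chi^U+\mathbf 1_J$, so one of them equals $\mathbf 1_S$. The corresponding set has $\kappa\le f(S)+7\eta$. If it is $U\cap Y$, it is a candidate for $g_1(S)$. Otherwise it is a candidate for $g_2(S)$. $\square$

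Different critical sets may be served by different functions. Having both left and right jobs allows us to find one function that is accurate on enough sets.

**Theorem 1.** *Let $2\le m\le n/2$ and $0\le\varepsilon\le1$. There is a frame with $n$ jobs and $m$ processors, whose windows share a point, for which every $\varepsilon$-accurate flow formulation has $\Omega(n\min\{n,1/(m\varepsilon)\})$ arcs. For $\varepsilon=0$, the bound is $\Omega(n^2)$.*

*Proof.* Let $k$ be the largest integer with $k\le\nu/4$ and $6km(\rho-1)\le1/80$. If $k<6$, then $\min\{n,1/(m\varepsilon)\}=O(1)$, and the $n$ job arcs give the bound for any frame. Otherwise $k=\Theta(\min\{n,1/(m\varepsilon)\})$, and we take the hard frame. Consider an $\varepsilon$-accurate formulation with $a$ arcs, and let $g_1,g_2$ be given by Lemma 4.

For $p\in\{1,2\}$, put $e_p=g_p-f$, so that $e_p\ge-\eta$. Fix $\tau$ with $1\le\tau<k$. By (3), $e_p$ satisfies the submodular inequality whenever all four sets involved have the form $C_\tau\cup F$ considered there.

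Take the complete bipartite graph between the left and the right jobs. Give each edge $\{i,j\}$ a color $p$ for which $e_p(C_\tau+i+j)\le7\eta$. If a job $i$, on either side, has two edges $\{i,j\}$ and $\{i,j'\}$ of color $p$, then
$$e_p(C_\tau+i)\le e_p(C_\tau+i+j)+e_p(C_\tau+i+j')-e_p(C_\tau+i+j+j')\le15\eta.\tag{8}$$
There are two cases.

1. All left jobs, with at most one exception, have two edges of color $1$. These jobs satisfy (8) with $p=1$.
2. Two left jobs have at most one edge of color $1$ each. Then all right jobs, with at most two exceptions, are joined to both in color $2$. These jobs satisfy (8) with $p=2$.

One case, say case $p$, occurs for a set $\mathcal T$ of at least $(k-1)/2$ values of $\tau$. Let $R$ be the set of jobs on the corresponding side that are exceptions for no $\tau\in\mathcal T$. Then $|R|\ge\nu-2k\ge\nu/2$.

Take $\tau\in\mathcal T$ and distinct $i,i'\in R$. By (3), (8) and $e_p\ge-\eta$,
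$$g_p(C_\tau+i)+g_p(C_\tau+i')-g_p(C_\tau+i+i')-g_p(C_\tau)\le32\eta\le\tfrac25.$$
Submodularity also gives $e_p(C_\tau)\le15\eta+15\eta+\eta=31\eta$. Therefore
$$k-\tau-32\eta\ \le\ g_p(C_\tau+i)-g_p(C_\tau)\ \le\ k-\tau+16\eta .$$
Between consecutive members of $\mathcal T$, this marginal value decreases by at least $1-48\eta\ge2/5$. So Lemma 2 applies to the chain $(C_\tau)_{\tau\in\mathcal T}$ with $\theta=2/5$. It gives $2a\ge(|\mathcal T|-1)|R|/4$, and hence
$$a\ge\frac{(k-3)\nu}{32}.\qquad\square$$

## 4. Sparse Flows on Multiprocessors with Migrations

*The problem.* We now seek $\varepsilon$-accurate formulations whose size approaches the bound of Theorem 1.

*Previous results.* The network of [3, 10] gives $O(n^2)$ arcs for every $\varepsilon$. The reductions of [5, 15] treat each summand of $f$ separately, and so still need an arc for every pair of a job and an elementary interval in its window. For one processor, the construction below is a direct use of the sparse table for range queries (see [4]). We include it for comparison and as a building block.

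### 4.1. Our Approach

In all our constructions, the job arc of $j$ goes from a source to a node $j$ and has infinite capacity. No other arc enters $j$. All supplies and all other costs are zero, and an arc of infinite capacity returns from the destination to the source. Let $g(S)$ be the value of a maximum flow from the job nodes in $S$ to the destination. By the max-flow min-cut theorem,
$$Q=\{y\ge0:\ y(S)\le g(S)\text{ for all }S\subseteq J\}.$$
By Lemma 1, the formulation is $\varepsilon$-accurate whenever $f/\rho\le g\le\rho f$. Every elementary interval $I$ has a node, with an arc of capacity $m|I|$ to the destination. It remains to connect the jobs to the intervals.

*Windows with a common point.* Here a job can be connected to a few evenly spaced points of its window.

**Theorem 2.** *For every $m$ and $0<\varepsilon\le1$, a frame whose windows share a point has an $\varepsilon$-accurate flow formulation with $O(n/\varepsilon)$ arcs.*

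*Proof.* Let the common point be $0$. We treat the two sides of $0$ separately, with disjoint sets of interval nodes. Both $f$ and $g$ are then sums of the contributions of the two sides. By symmetry, we may assume that the windows are $[0,d_j]$, and we ignore jobs with $d_j=0$.

Join each interval node to the preceding one by an arc of infinite capacity. Let $K=\lceil1/(\rho-1)\rceil$. For $\ell=1,\dots,K$, add an arc of capacity $d_j/K$ from $j$ to the interval containing $\ell d_j/K$, regarding intervals as open on the left. This uses $O(nK)$ arcs.

The interval nodes on the source side of a finite cut form a prefix $[0,z]$. Therefore
$$g(S)=\min_z\Big(mz+\sum_{j\in S}\frac{d_j}K\,\big|\{\ell:\ell d_j/K>z\}\big|\Big),$$
where $z$ ranges over $0$ and the deadlines. The term of job $j$ is zero if $d_j\le z$. Otherwise it lies between $d_j-z$ and $d_j-z+d_j/K$.

The value $f(S)$ is the sum of the $m$ largest deadlines in $S$, or of all of them if $|S|<m$. It is at most $mz+\sum_{j\in S}(d_j-z)_+$ for every $z\ge0$, so $f\le g$. Equality holds in this bound when $z$ is the $m$-th largest deadline in $S$, or $z=0$ if $|S|<m$. For that $z$, the deadlines in $S$ exceeding $z$ sum to at most $f(S)$. Hence $g\le(1+1/K)f\le\rho f$. $\square$

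*Arbitrary windows.* A *lane* has one node for each run of $2^e$ consecutive elementary intervals, $e\ge0$. Each run with $e\ge1$ has arcs of infinite capacity to its two halves. The run consisting of a single interval $I$ has an *exit arc* of capacity $|I|$ to the interval node $I$. A lane has $O(n\log n)$ arcs. Any nonempty set of consecutive intervals is the union of two runs, so two arcs of infinite capacity connect a job to exactly these intervals through the lane.

For $m=1$, connect every job to its window through one lane. Then $g(S)$ is the length of the union of the windows in $S$, which equals $f(S)$. This is an exact formulation with $O(n\log n)$ arcs.

With more processors, jobs that use the same lane obstruct one another. We keep the loss small by letting every job change lanes many times. Put
$$q=\Big\lceil\frac{16m}{1-1/\rho}\Big\rceil,\qquad K=\lceil6q\ln n\rceil .$$

**Algorithm 1**

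1. Create $q$ lanes, numbered $1,\dots,q$.
2. Cut each window into $K$ blocks of equal length. Give each block an independent, uniformly random color from $\{1,\dots,q\}$.
3. For each block of each job, connect the job to the elementary intervals contained in the block, through the lane of its color.
4. For each job $j$ and each elementary interval $I\subseteq W_j$ contained in no block of $j$, add an arc $(j,I)$ of capacity $|I|$.

**Theorem 3.** *For every frame and $0<\varepsilon\le1$, Algorithm 1 constructs a flow formulation with $O(mn\log n/\varepsilon)$ arcs. It is $\varepsilon$-accurate with probability at least $1/2$.*

*Proof.* Lines 3 and 4 add at most $3K$ arcs per job, so there are $O(qn\log n+nK)$ arcs. All paths from a job $j$ to an interval $I\subseteq W_j$ pass through a single arc of capacity $|I|$, and $j$ is connected to no interval outside $W_j$. Hence $g\le f$.

Order the jobs by nonincreasing window length. Two jobs *collide* at a time if both are alive and their blocks at that time have the same color. Let $i$ precede $j$, and condition on the colors of $i$. Their total collision time is a sum of $K$ independent variables in $[0,|W_j|/K]$, with mean at most $|W_j|/q$. By the Chernoff bound, it exceeds $2|W_j|/q$ with probability at most $e^{-K/(3q)}\le n^{-2}$. With probability at least $1/2$, this happens for no pair. We assume so from now on.

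Given $S$, choose a minimal $S'\subseteq S$ with $f(S')=f(S)$. No point lies in more than $2m$ windows of $S'$. Otherwise, among the windows containing it, select $m$ with the earliest release dates and $m$ with the latest deadlines. Any other window containing the point is covered $m$ times by the selected ones and could be removed. It follows that
$$\sum_{j\in S'}|W_j|\le2f(S).$$

Call a job of $S'$ *blocked* when it collides with an earlier job of $S'$. An earlier window that meets $W_j$ is at least as long as $W_j$, so it contains an endpoint of $W_j$. There are at most $4m$ such windows in $S'$. Thus $j$ is blocked for at most $8m|W_j|/q$ time.

At each time, run as many unblocked alive jobs of $S'$ as possible, up to $m$. Send the time for which $j$ runs in $I$ as flow from $j$ through $I$ to the destination. Jobs that use the same exit arc have the same color throughout $I$, so they never run simultaneously. Hence the exit arcs are not overloaded, and the other capacities are clearly respected. We conclude that
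$$g(S)\ge f(S')-\frac{8m}q\sum_{j\in S'}|W_j|\ge\Big(1-\frac{16m}q\Big)f(S)\ge\frac{f(S)}\rho .\qquad\square$$

## 5. Matchings for Completion Time plus Energy without Preemptions

*The problem.* There are $n$ jobs, all available at time $0$, and $m$ identical processors. Preemption is forbidden, and the objective is $\sum_jC_j+\beta E$, where $C_j$ is now the completion time of job $j$, $E$ is the energy and $\beta>0$. Denote its optimal value by $\mathrm{OPT}(w)$.

A *matching formulation* is a graph, independent of $w$, in which the weight of each edge is an arbitrary real function of the work of one job. For all $w>0$, the minimum weight of a maximum cardinality matching must equal $\mathrm{OPT}(w)$. The graph need not be bipartite.

*Previous results.* The graph of [3] joins every job to each of $n$ positions on each processor, and so has $n^2m$ edges. It is based on the fact that a job of work $w$ in position $p$ from the end of a processor contributes
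$$\min_{s>0}\Big(\frac{pw}s+\beta ws^{\alpha-1}\Big)=c\,p^\gamma w,\qquad\gamma=1-\frac1\alpha,$$
where $c>0$ depends only on $\alpha$ and $\beta$. By the rearrangement inequality, if $w_{(1)}\ge\dots\ge w_{(n)}$ are the sorted works, then
$$\mathrm{OPT}(w)=c\sum_{j=1}^n\lceil j/m\rceil^\gamma\,w_{(j)}.\tag{9}$$

### 5.1. Our Approach

The lower bound is arithmetic. The edges belonging to one job must be able to produce all the coefficients $p^\gamma$ in (9), and many of these are linearly independent over $\mathbb Q$. We use a theorem of Besicovitch [6]: for distinct primes $q_1,\dots,q_t$ and an integer $v\ge2$, the products $\prod_iq_i^{u_i/v}$ with integers $0\le u_i<v$ are linearly independent over $\mathbb Q$.

For the upper bound we use Valiant's superconcentrators [14]. These are acyclic graphs with $n$ inputs, $n$ outputs and $O(n)$ arcs, in which any set of inputs can be linked to any equally large set of outputs by node-disjoint paths.

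**Theorem 4.** *For rational $\alpha>1$, every matching formulation has at least $\frac12n\lceil n/m\rceil$ edges. For every $\alpha>1$, there is a bipartite matching formulation with $O(n\lceil n/m\rceil)$ edges.*

*Proof.* Put $h=\lceil n/m\rceil$. Partition the edges into sets $A_j$, $j\in J$, so that each edge $e\in A_j$ has weight $\omega_e(w_j)$. Fix a job $j$.

For $1\le p\le h$ and $z\in[1,2]$, give $j$ work $z$, give $(p-1)m$ fixed other jobs work $3$, and give the rest work $1/2$. By (9), the optimal value is $cp^\gamma z$ plus a term independent of $z$. Choose an optimal matching $M_p(z)$. There are only finitely many tuples $(M_1(z),\dots,M_h(z))$, so two values $z\ne z'$ give the same tuple $(M_1,\dots,M_h)$. Subtracting the weights, we obtain
$$p^\gamma=\sum_{e\in M_p\cap A_j}\frac{\omega_e(z)-\omega_e(z')}{c\,(z-z')}\qquad(1\le p\le h).$$
Thus the numbers $1^\gamma,\dots,h^\gamma$ lie in a vector space over $\mathbb Q$ of dimension at most $|A_j|$.

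Since $\gamma$ is a rational number in $(0,1)$, Besicovitch's theorem shows that the numbers $p^\gamma$ with $p$ squarefree are linearly independent. The number of squarefree $p\le h$ is at least $h\big(1-\sum_{q\text{ prime}}q^{-2}\big)>h/2$. Hence $|A_j|\ge h/2$, and summing over $j$ proves the lower bound.

For the upper bound, take one superconcentrator for each position $p=1,\dots,h$. Mark $m$ outputs in each of the first $h-1$ and $n-(h-1)m$ outputs in the last. Add a node for each job $j$, with an arc of weight $cp^\gamma w_j$ to the $j$-th input of the $p$-th superconcentrator. All other arcs have weight zero. Systems of $n$ node-disjoint paths from the jobs to the marked outputs realize exactly the assignments of jobs to positions with these multiplicities. By (9), their minimum weight is $\mathrm{OPT}(w)$.

We pass to matchings by the usual node splitting. Give every node other than a marked output a left copy, and every node other than a job a right copy. Replace each arc $(u,v)$ by an edge of the same weight between the left copy of $u$ and the right copy of $v$. If a node has two copies, join them by an edge of weight zero. Since the directed graph is acyclic, the perfect matchings correspond to the path systems, with the same weights. The graph has $O(nh)$ edges. $\square$

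## 6. More Problems and Conclusions

For $2\le m\le n/2$, the convex cost flow network of [3] has asymptotically optimal worst-case size among the flow formulations defined in Section 2. Theorem 1 also applies to the malleable and restricted-assignment problems discussed in [3], since both contain the problem of Section 3 as a special case. For fixed $m\ge2$, approximation gives a subquadratic network for all frames when $\varepsilon$ is much larger than $(\log n)/n$, and it cannot do so when $\varepsilon=O(1/n)$.

Two gaps remain in the approximate setting. One is the factor $\log n$ for arbitrary windows, and the other is the dependence on $m$ when $m$ grows. It would also be interesting to allow the execution time of a job to be an arbitrary linear function of the flow. Our proof does not cover that model, and a lower bound in it would address the question of Fiorini and Pashkovich [8] on capacitated flow-based extensions.
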